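# Robust 3-partition facets of the network loading problem: a direct proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Mattia and Poss determined when a robust 3-partition inequality is a facet of the three-node Robust Network Loading Problem with dynamic routing and splittable flows. They then lifted these facets to larger networks. We prove both results by one short, self-contained argument, which needs neither their four-case analysis nor a lifting theorem. It applies to every non-empty bounded uncertainty set and to every partition into three connected, pairwise adjacent sets, and it shows that their conditions are necessary as well as sufficient in this generality. In a connected network, pairwise adjacency is itself necessary. We also give a three-node instance in which the facet disappears under static, volume or affine routing, and under unsplittable flows.

**Keywords:** robust network loading, 3-partition inequalities, facets, dynamic routing.

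## 1 Introduction

In the Network Loading Problem, integer capacities are bought on the edges of an undirected graph so that a list of point-to-point demands can be carried at the same time. In the robust version, the capacities must be adequate for each demand vector of an uncertainty set. Which capacities are adequate depends on two choices. The routing policy says how the flows may react to the demands, and ranges from static routing to dynamic routing. The flows policy says whether a commodity may use several paths.

Many facets of these problems come from partitions of the nodes; see [2] for a survey. For known demands, the convex hull of the three-node problem is described in [7], where the 3-partition inequality appears. In [1] facets of a shrunken network are lifted to the original one, and related lifting results are given in [5, 11]. For uncertain demands, cutset inequalities are studied in [6, 8], and [9] investigates when cut conditions guarantee a feasible routing. In [3] $\{0,\frac12\}$-Chvátal–Gomory cuts are used for a single-commodity variant.

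Robust 3-partition inequalities were introduced by Mattia and Poss [10]. Their main polyhedral result concerns dynamic routing and splittable flows. It gives three conditions that characterize the facet-defining inequalities on a triangle [10, Theorem 11], and extends these facets to connected partitions of larger networks [10, Corollary 12]. Theirs is the only proof of the robust result known to us. It separates four cases, lists three vectors for each, and checks that four matrices are non-singular. Feasibility of the vectors is deduced from [9], and larger networks are reached through a general lifting theorem [10, Theorem 7].

In this paper we work directly in the original network. When the 3-partition inequality is tight, the cutset inequalities become upper bounds on the capacities of the three classes of crossing edges. The sum of these bounds exceeds the prescribed total by zero or one. This gives necessity. It also gives the tight solutions needed for sufficiency: choose an edge in each class, load it to its bound, and remove one unit from any of the three. Any equation satisfied by these solutions has equal coefficients on the three chosen edges. As the edges are arbitrary, there is nothing left to lift.

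Several ingredients are known. On a triangle, our three solutions are those listed in case (iv) of [10, Table 1]. Lemma 2 is the cut property of the triangle [7, 9], which we prove by the usual rerouting argument. Placing large capacities inside the sets of a partition is standard [1, 10]. We claim no priority for the deterministic three-node calculation. The contribution is the shorter proof, in which one triple of solutions replaces all four cases, the rank computations and the lifting theorem. No result from the cited papers is assumed.

Section 2 defines the problem. Section 3 contains the proofs, the main one being that of Theorem 3. Section 4 concludes.

## 2 Flow formulation

Let $G(V,E)$ be a connected undirected graph without loops or parallel edges. Let $K$ be a finite set of commodities, where commodity $k$ has distinct endnodes $s^k$ and $t^k$. Different commodities may have the same endnodes. The uncertainty set $\mathcal U\subset\mathbb R_+^{K}$ is non-empty and bounded, and otherwise arbitrary.

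A vector $\mathbf x\in\mathbb Z_+^E$ is *feasible* if, for each $\mathbf d\in\mathcal U$, there are non-negative $s^k$–$t^k$ flows $f^k(\mathbf d)$ of value $d^k$, for $k\in K$, such that

$$
\sum_{k\in K}\bigl(f^k_{vw}(\mathbf d)+f^k_{wv}(\mathbf d)\bigr)\le x_e\qquad e=\{v,w\}\in E .
$$

With no further restriction, this is the problem with *dynamic routing* and *splittable flows*. We denote the convex hull of its feasible vectors by $\mathcal B$. It is called $\mathcal B_I^{dyn}(spl)$ in [10].

The other policies restrict the flows. The routing is *affine* if each $f^k_{vw}$ is an affine function of $\mathbf d$. *Volume* and *static* routing are the special cases in which it is, respectively, an affine or a linear function of $d^k$ alone. The flows are *unsplittable* if each $f^k(\mathbf d)$ uses a single path. Each pair of policies has its own convex hull of feasible vectors.

## 3 Polyhedral results

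We write $x(A)=\sum_{e\in A}x_e$ for $A\subseteq E$, and $\boldsymbol\chi^e$ for the unit vector of coordinate $e$. A partition of $V$ into non-empty sets is *connected* if each set induces a connected subgraph. An edge is *inner* if its endnodes lie in the same set, and *crossing* otherwise. We fix an integer $M\ge\sup_{\mathbf d\in\mathcal U}\sum_{k\in K} d^k$.

### 3.1 General results

An integer vector with all entries at least $M$ is feasible under every policy, since one fixed path per commodity will do. Hence all the convex hulls are full-dimensional. A valid inequality with non-zero left-hand side therefore defines a facet exactly when every equation $\mathbf a^T\mathbf x=b$ that holds on its face is a multiple of the equation defining that face.

### 3.2 Robust cutset inequalities

For $\emptyset\ne S\subsetneq V$, let $\delta(S)$ and $K(S)$ be the edges and the commodities with exactly one endnode in $S$. These commodities must cross $\delta(S)$, and capacities are integer. So the *robust cutset inequality*

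$$
x(\delta(S))\ \ge\ r(S):=\Bigl\lceil\,\sup_{\mathbf d\in\mathcal U}\sum_{k\in K(S)}d^k\Bigr\rceil \tag{1}
$$

is valid under every policy. Only its validity is used later. For completeness, we include the standard direct proof of the corresponding facet result [10, Theorem 9 and Corollary 10].

**Proposition 1.** *If $[S:V\setminus S]$ is connected and $r(S)>0$, then (1) is facet-defining under all the routing and flows policies of Section 2.*

*Proof.* Choose $e\in\delta(S)$. Put capacity $r(S)$ on $e$, zero on the other crossing edges, and any integers at least $M$ on the inner edges. Route all commodities along a fixed spanning tree whose only crossing edge is $e$. This routing is static and unsplittable, so these vectors lie on the face under every policy. An equation $\mathbf a^T\mathbf x=b$ holding on the face thus has zero coefficients on the inner edges, and $a_e=b/r(S)$ for each $e\in\delta(S)$. $\square$

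### 3.3 The robust 3-partition inequalities

Let $[S_1:S_2:S_3]$ be a partition of $V$. Throughout, $\{i,j,l\}=\{1,2,3\}$. Let $E_i$ be the set of edges between $S_j$ and $S_l$, and put

$$
r_i=r(S_i),\qquad q=\Bigl\lceil\frac{r_1+r_2+r_3}{2}\Bigr\rceil .
$$

The cutset inequality of $S_i$ is $x(E_j)+x(E_l)\ge r_i$. Adding the three, halving and rounding shows that the *robust 3-partition inequality*

$$
x(E_1)+x(E_2)+x(E_3)\ \ge\ q \tag{2}
$$

is valid under every policy. We need one fact about routing.

**Lemma 2.** *Let the partition be connected and let $e_i\in E_i$ for $i=1,2,3$. Suppose that $\mathbf x\in\mathbb Z_+^E$ is at least $M$ on every inner edge and satisfies $x_{e_j}+x_{e_l}\ge r_i$ for $i=1,2,3$. Then $\mathbf x\in\mathcal B$.*

*Proof.* Fix $\mathbf d\in\mathcal U$. Let $D_i$ be the total demand between $S_j$ and $S_l$, and send it across $e_i$. Since $D_j+D_l\le r_i$, any two of the three residual capacities $x_{e_i}-D_i$ have a non-negative sum. So if some $e_i$ is overloaded by $t>0$, both $e_j$ and $e_l$ have at least $t$ spare units, and we divert the excess through them, by way of $S_i$.

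Complete the routes by paths inside the connected sets of the partition, and use such paths also for commodities with both endnodes in one set. All routes are simple paths, so no inner edge carries more than $M$. $\square$

**Theorem 3.** *Let $[S_1:S_2:S_3]$ be a connected partition with $E_1,E_2,E_3$ non-empty. Under dynamic routing and splittable flows, (2) is facet-defining if and only if:*

1. *$r_1+r_2+r_3$ is odd;*
2. *$r_i>0$ for $i=1,2,3$;*
3. *$q>r_i$ for $i=1,2,3$.*

*Moreover, condition 2 follows from conditions 1 and 3.*

*Proof.* Let $F$ be the face of $\mathcal B$ defined by (2), and set $u_i=q-r_i$. For a vector satisfying (2) with equality, the cutset inequality of $S_i$ is equivalent to

$$
x(E_i)\le u_i. \tag{3}
$$

By the definition of $q$,

$$
u_1+u_2+u_3=\begin{cases}q+1&\text{if condition 1 holds,}\\ q&\text{otherwise.}\end{cases} \tag{4}
$$

*Necessity.* If condition 1 fails, (3) and (4) force $x(E_1)=u_1$ on $F$. If condition 3 fails, some $u_i\le0$, and (3) forces $x(E_i)=0$ on $F$. Neither equation is a multiple of the one defining $F$, so $F$ is not a facet. If conditions 1 and 3 hold, (4) gives $r_i=q-u_i=u_j+u_l-1\ge1$, which is condition 2.

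*Sufficiency.* Choose any edges $e_i\in E_i$, for $i=1,2,3$. Let $\mathbf z$ be equal to $u_i$ on $e_i$, to zero on the other crossing edges, and to $M$ on the inner edges. Consider the vectors

$$
\mathbf z-\boldsymbol\chi^{e_1},\qquad \mathbf z-\boldsymbol\chi^{e_2},\qquad \mathbf z-\boldsymbol\chi^{e_3}. \tag{5}
$$

They are non-negative by condition 3, and they satisfy (2) with equality by (4). They satisfy (3), and hence the three cutset inequalities. By Lemma 2 they belong to $F$, and they remain in $F$ when one unit is added to any inner edge.

Let $\mathbf a^T\mathbf x=b$ hold on $F$. The last observation gives $a_e=0$ for every inner edge $e$, and (5) gives $a_{e_1}=a_{e_2}=a_{e_3}$. Since each $e_i$ was arbitrary in $E_i$, all crossing edges have the same coefficient. As $F\neq\emptyset$, the equation is a multiple of the one defining $F$. $\square$

When $G$ is a triangle, Theorem 3 is [10, Theorem 11]. For general $G$, its sufficiency part is [10, Corollary 12]. The assumption that each $E_i$ is non-empty is implicit in [10], where the three-node problem has all three edges. The next result shows that no facet is lost by making it.

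**Corollary 4.** *For a connected partition of the connected graph $G$, inequality (2) defines a facet of $\mathcal B$ if and only if $E_1,E_2,E_3$ are non-empty, $r_1+r_2+r_3$ is odd, and $q>\max_i r_i$.*

*Proof.* By Theorem 3, it remains to show that (2) is not a facet when, say, $E_3=\emptyset$. Then $E_1$ and $E_2$ are non-empty, and (1) gives $x(E_2)\ge r_1$ and $x(E_1)\ge r_2$. From $K(S_3)\subseteq K(S_1)\cup K(S_2)$ we get $r_3\le r_1+r_2$, so $q\le r_1+r_2$. Every point of the face therefore satisfies the additional equation $x(E_1)=r_2$. $\square$

The numerical conditions do not imply adjacency. For instance, they hold on a three-node path with demand $1/2$ between each pair of nodes.

Mattia and Poss also point out that their theorem does not extend to the other policies. The following instance, whose uncertainty set is of Hose type [4], covers all of these policies.

**Example 5.** Let $G$ be a triangle with edges $e_1,e_2,e_3$, partitioned into single nodes. Let commodity $i$ join the endnodes of $e_i$, and let

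$$
\mathcal U=\{\mathbf d\in\mathbb R^3_+ : d^i+d^j\le3\ \text{ for } i\ne j\}.
$$

Then $r_1=r_2=r_3=3$ and $q=5$, so (2) defines a facet of $\mathcal B$. We show that its face is empty under every other pair of policies. Suppose that $\mathbf x$ is feasible and $x(E)=5$. By (3), every capacity is at most $2$. The demand vector $(3,0,0)$ therefore rules out unsplittable flows.

Now suppose that the routing is affine, which includes volume and static routing. Let $L^i_j(\mathbf d)\ge0$ be the flow of commodity $i$ on $e_j$, summed over both directions. The cuts around the two endnodes of $e_i$ give

$$
L^i_i(\mathbf d)+L^i_j(\mathbf d)\ge d^i\qquad j\ne i. \tag{6}
$$

Let $\Psi=\sum_i\sum_{j\ne i}L^i_j$, an affine function of $\mathbf d$. By (6), $\Psi(3\boldsymbol\chi^i)\ge2(3-x_{e_i})$, and these three lower bounds add up to $8$.

The capacity constraints give $\sum_iL^i_i+\Psi\le5$ on $\mathcal U$, so $\Psi(\mathbf 0)\le5$. At $\mathbf c=(\frac32,\frac32,\frac32)$, adding the six inequalities (6) gives $2\sum_iL^i_i(\mathbf c)+\Psi(\mathbf c)\ge9$. Together with the capacity bound, this yields $\Psi(\mathbf c)\le1$. Since $\Psi$ is affine,

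$$
8\le\sum_{i=1}^3\Psi(3\boldsymbol\chi^i)=2\Psi(\mathbf c)+\Psi(\mathbf 0)\le7,
$$

a contradiction.

## 4 Conclusion

For dynamic routing and splittable flows, the theorem of Mattia and Poss follows from the bounds (3), the identity (4) and one rerouting step on a triangle. The three vectors (5) handle the three-node problem and connected partitions of larger networks together. The proof also shows that the positivity condition is redundant, and that the other two conditions remain necessary in larger networks.
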